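# Tight Bounds for Weighted Cuts in Clique-Free Graphs of Bounded Maximum Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *large cuts in sparse graphs without a given clique*. Hirvonen, Rybicki, Schmid, and Suomela (2014) showed that every $d$-regular triangle-free graph has a random cut that contains each edge with probability at least $1/2+0.28125/\sqrt d$. We find the best possible guarantee of this kind when $d$ bounds the *maximum average degree*. As $d\to\infty$, it is $1/2+(\kappa+o(1))/\sqrt d$, where $\kappa=0.3392\ldots$ is the value of an explicit Gaussian optimisation problem. Equivalently, this is the fraction of the weight that can be cut for every non-negative edge weighting. For $K_r$-free graphs and every $r\ge3$, we show that the best guarantee is $1/2+\Theta(d^{-1+2^{2-r}})$, with constants that do not depend on $r$.

The upper bounds come from *weighted neighbourhood graphs*, originally a tool for designing algorithms. We construct neighbourhood graphs that are themselves sparse and clique-free. They have large maximum degree and unequal weights, and we do not determine the optimum for regular or unweighted graphs.

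## 1 Introduction

How large a cut is forced by *sparsity* and the *absence of triangles*? The order of magnitude has been known for decades. We determine the leading constant for weighted graphs of bounded maximum average degree, and the order of magnitude when a larger clique is forbidden.

### 1.1 Random Cuts and Weighted Cuts

Let $G=(V,E)$ be a finite simple graph with at least one edge. We write a *cut* as a vector $x\in\{-1,1\}^V$. It *cuts* the edge $uv$ if $x_u\ne x_v$. Let $\alpha(G)$ be the largest $p$ such that some random cut cuts *every* edge with probability at least $p$. Its reciprocal is the fractional cut-covering number of $G$ [20].

For non-negative edge weights $w$ of total $1$, put
$$\beta(G,w)=\max_x\Bigl(-\sum_{uv\in E}w_{uv}x_ux_v\Bigr).$$
The heaviest cut has weight $(1+\beta(G,w))/2$, so the minimax theorem gives
$$\alpha(G)=\frac12+\frac12\min_w\beta(G,w).\tag{1}$$
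Thus a guarantee for each edge is the same thing as a guarantee for all weightings.

### 1.2 Sparse Graphs without Cliques

The *maximum average degree* of $G$ is the largest average degree of a subgraph. If it is at most $d$, then $G$ has an orientation with out-degrees at most $\lceil d/2\rceil$ [13]. A graph is *$k$-degenerate* if its nodes can be ordered so that each has at most $k$ earlier neighbours. Such a graph has arboricity at most $k$, and graphs of arboricity at most $k$ have maximum average degree at most $2k$.

For integers $r\ge3$ and $d\ge2$, define
$$\alpha_r(d)=\inf\{\alpha(G): G\text{ is $K_r$-free and has maximum average degree at most }d\}.$$

### 1.3 Earlier Bounds

The study of cuts in graphs without short cycles goes back to Erdős [7]. For $d$-regular triangle-free graphs, Shearer [21] obtained $1/2+0.177/\sqrt d$. Hirvonen et al. [14] improved the constant to $0.28125$ with a one-round threshold algorithm. They also pointed out that their guarantee holds for each individual edge and extends to maximum degree $d$. With the best threshold, their constant tends to $0.3364\ldots$; see [17].

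Carlson et al. [6] treated degenerate graphs by rounding explicit vectors. Their vectors give $\alpha_3(d)\ge1/2+(0.225-o(1))/\sqrt d$; see Lemma 9(a). In the other direction, there are triangle-free graphs of degree $d=4^t-1$ with least eigenvalue $-1-\sqrt{d+1}$ [5]. For these degrees the eigenvalue bound gives $\alpha_3(d)\le 1/2+(1/2+o(1))/\sqrt d$.

For larger cliques, attention has centred on unweighted graphs. Carlson et al. conjectured that a $1/2+\Omega_r(d^{-1/2})$ fraction of the edges can be cut in every $d$-degenerate $K_r$-free graph. This was recently refuted for large $r$ [23]. Glock, Janzer, and Sudakov [10] proved the lower bound $1/2+\Omega_r(d^{-1+1/(r-1)})$. Constructions of Alon and Szegedy [2] and Balla [3] show that, for large $r$, a $K_r$-free graph can have vector chromatic number almost linear in its degeneracy. To our knowledge, the exponent in $\alpha_r(d)$ was not known for any $r\ge4$.

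### 1.4 Our Results

Throughout, $g$ is a standard Gaussian variable and $O(\cdot)$ hides absolute constants. For $s\in[0,1]$ let
$$\Psi(s)=\sup\bigl\{\mathbb E[g\,\psi(g)]\;:\;\psi\colon\mathbb R\to[-1,1],\ \mathbb E[\psi(g)^2]\le s\bigr\},$$
and let
$$\rho=\max_{0\le s\le1}\sqrt{1-s}\;\Psi(s)=0.4797\ldots,\qquad \kappa=\rho/\sqrt2=0.3392\ldots$$

**Theorem 1.** *For triangle-free graphs of maximum average degree at most $d$ we have*
$$\frac12+\frac{\kappa}{\sqrt d}-O(d^{-7/12})\;\le\;\alpha_3(d)\;\le\;\frac12+\frac{\kappa}{\sqrt d}+O(d^{-1}).$$
*The upper bound is witnessed by a $\lfloor d/2\rfloor$-degenerate graph.*

Consequently, the optimal guarantee for triangle-free graphs of degeneracy $k$, or of arboricity $k$, is $1/2+(\rho/2+o(1))/\sqrt k$.

The formula for $\rho$ describes a trade-off. The output of a node has variance $1$. A part $s$ is spent on reacting to earlier neighbours. The remaining part $1-s$ is fresh randomness, to which later neighbours can react. Theorem 1 says that in the worst case nothing beats the best such split.

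**Theorem 2.** *Let $\gamma_r=1-2^{2-r}$. For all $r\ge3$ and $d\ge2$,*
$$\frac12+\frac1{32}\,d^{-\gamma_r}\;\le\;\alpha_r(d)\;\le\;\frac12+32\,d^{-\gamma_r}.$$

The exponents are $1/2,\ 3/4,\ 7/8,\ldots$ In particular, the weighted form of the conjecture of Carlson et al. already fails for $K_4$. The bound of [10] does not extend to weighted graphs for any $r\ge4$. Moreover, clique number $\log_2\log_2d+O(1)$ is enough to bring the advantage over $1/2$ down to $O(1/d)$, its order in a complete graph.

Section 2 proves the upper bounds and Section 3 proves the lower bounds.

### 1.5 Soft Thresholds

The optimal reaction is a *soft threshold* $\psi_h(z)=\max\{-1,\min\{1,z/h\}\}$. Such functions are familiar from the rounding of semidefinite programs [8]. The following calculus facts are proved in Appendix A.

**Lemma 3.**

(a) *The function $\Psi^2$ is increasing and concave on $[0,1]$, with $\Psi(0)=0$ and $\Psi\le1$. For each $s\in(0,1)$ there is an $h>0$, decreasing in $s$, with $\mathbb E[\psi_h(g)^2]=s$ and $\mathbb E[g\psi_h(g)]=\Psi(s)$.*

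(b) *The maximum that defines $\rho$ is attained at a unique point $s_*\in(0.448,0.452)$.*

(c) *Write $\sigma=\sqrt{1-s_*}$ and $b=\Psi(s_*)$, so that $\rho=\sigma b$. Every random variable $U\in[0,2]$ with mean $1$ satisfies*
$$\mathbb E\bigl[\sqrt U\,\Psi(s_*U)/b+0.24\,(U-1)^2\bigr]\ge1.$$

## 2 Extremal Graphs

We first recall the idea of a neighbourhood graph. We then give one construction that serves both theorems.

### 2.1 Neighbourhood Graphs in Prior Work

The nodes of the weighted neighbourhood graph of [14] are the views that a node of the input graph may have. The weight of an edge is the probability that two adjacent nodes have those views. A cut of this graph is therefore an algorithm, and the weight of the cut is the performance of the algorithm.

We apply this idea to a graph that is revealed step by step, and let the view of a node be the entire past. A view determines the views of the earlier neighbours, so the neighbourhood graph is as degenerate as the input. A limitation of online algorithms then becomes a bound on all cuts of one sparse graph.

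Krawczyk and Walczak [15] use a similar passage from online games to graphs for chromatic numbers. Joining new nodes to one sample from each of several classes goes back to Zykov [22].

### 2.2 Weighted Neighbourhood Graph

Fix an integer $k\ge1$, a graph $H$, and a probability distribution $\pi$ on the nodes of $H$. A *class* is a disjoint union of $2k^4$ copies of $H$. To *sample* from a class, pick a copy uniformly and then pick a node in it according to $\pi$.

Start with a list $A_1,\dots,A_k$ of disjoint classes with no edges between them. For $t=1,\dots,k^2$, do the following.

1. Sample a node $v_j$ from each $A_j$, independently.
2. Create a new class $C_t$. The step is *good* if none of $v_1,\dots,v_k$ was sampled in an earlier step. If it is good, join every node of $C_t$ to all of $v_1,\dots,v_k$.
3. Pick $i\in\{1,\dots,k\}$ uniformly, and replace $A_i$ by $C_t$ in the list.

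The *view* of $C_t$ is the sequence of all random choices made before its creation. The *neighbourhood graph* $\mathcal N(H,k)$ consists of the $k$ initial classes and one class for every possible view. Each of the latter is joined to earlier classes as in step 2. We regard each run of the process as a subgraph of $\mathcal N(H,k)$.

**Lemma 4.** *If $H$ is $K_r$-free and $k'$-degenerate, then $\mathcal N(H,k)$ is $K_{r+1}$-free and $(k+k')$-degenerate.*

*Proof.* Order the classes by creation time, and use a degeneracy order inside each class. This proves the second claim.

Consider a clique, and let $C$ be a youngest class that it meets. Its nodes outside $C$ are among the samples $v_1,\dots,v_k$ of the step that created $C$. If there are any such nodes, that step was good. An edge between two of the samples would mean that one was also sampled when the class of the other was created. This cannot happen in a good step. Hence the clique has at most one node outside $C$, and at most $r-1$ inside. ∎

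To define weights, run the process, pick $t$ and $j$ uniformly, and sample $u$ from $C_t$. Let $v_j$ be the $j$th sample of step $t$. We define $w^{\rm out}$ as the distribution of the edge $uv_j$, conditioned on step $t$ being good.

### 2.3 Cuts in the Neighbourhood Graph

Assign a unit vector $x_v$ to each node of $\mathcal N(H,k)$. Cuts are the one-dimensional case. For a class $C$, let $\bar x(C)$ be the mean of $x_v$ when $v$ is sampled from $C$. With the list as it stands at the start of step $t$, put
$$m_t=\bar x(C_t),\qquad X_t=\sum_j\bar x(A_j),\qquad Z_t=\sum_j\bigl(x_{v_j}-\bar x(A_j)\bigr).$$
Given the choices made before step $t$, the terms of $Z_t$ are independent and have mean zero. For the rest of Section 2, $\mathbb E$ also averages over a uniform $t\in\{1,\dots,k^2\}$.

**Lemma 5.** *We have*
$$\sum_{uv}w^{\rm out}_{uv}\langle x_u,x_v\rangle\;\ge\;\frac{\mathbb E\|X_t\|^2}{k^2}+\frac{\mathbb E\langle m_t,Z_t\rangle}{k}-\frac4k .$$

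*Proof.* At any step, at most $k^2$ nodes of each class have been sampled before. So a step fails to be good with probability at most $k\cdot k^2/(2k^4)=1/(2k)$. Removing the conditioning from $w^{\rm out}$ therefore changes the left side by at most $1/k$, and turns it into $\mathbb E\langle m_t,X_t+Z_t\rangle/k$.

Since $X_{t+1}=X_t+m_t-\bar x(A_i)$, we have
$$\|X_{t+1}\|^2-\|X_t\|^2\le2\langle X_t,\,m_t-\bar x(A_i)\rangle+4 .$$
The mean of $\bar x(A_i)$ over $i$ is $X_t/k$. The left side telescopes, so its average over $t$ is at least $-\|X_1\|^2/k^2\ge-1$. Hence
$$\mathbb E\langle m_t,X_t\rangle\ge\mathbb E\|X_t\|^2/k-5/2,$$
and the claim follows. ∎

Thus a cut gains almost nothing from the predictable part $X_t$ of the neighbourhood. It can only react to the fresh part $Z_t$, which is nearly Gaussian.

**Fact 6** (mean central limit theorem; see [12]). *Let $Z=\sum_j\xi_j$ be a sum of independent, bounded, mean-zero real variables, with variance $V>0$. Then $Z$ can be coupled with $g$ so that $\mathbb E|Z-\sqrt V g|=O\bigl(\sum_j\mathbb E|\xi_j|^3/V\bigr)$.*

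*Proof of the upper bound in Theorem 1.* Let $H$ be a single node and $k=\lfloor d/2\rfloor$. By Lemma 4, $\mathcal N(H,k)$ is triangle-free and $k$-degenerate. Fix a cut $x$, and let $s=\mathbb E[m_t^2]$.

Condition on $t$ and on the choices made before step $t$. Let $s_t$ be the conditional mean of $m_t^2$. The conditional variance of $Z_t$ is
$$V_t=k-Q_t,\qquad\text{where } Q_t=\sum_j\bar x(A_j)^2 .$$
The terms of $Z_t$ are bounded by $2$, so Fact 6 couples $Z_t$ with $\sqrt{V_t}\,g$ with mean error $O(1)$. This is trivial if $V_t=0$. Under the coupling, let $\psi(g)$ be the conditional mean of $-m_t$ given $g$. It takes values in $[-1,1]$ and has second moment at most $s_t$. Hence the conditional mean of $-m_tZ_t$ is at most $\sqrt{V_t}\,\Psi(s_t)+O(1)$.

Now remove the conditioning. The Cauchy–Schwarz inequality and the concavity of $\Psi^2$ give
$$-\mathbb E[m_tZ_t]\le\sqrt{\mathbb EV_t}\;\Psi(s)+O(1).$$
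We have $\mathbb E[Q_{t+1}-Q_t]=s-\mathbb EQ_t/k$. The left side telescopes and is at most $k/k^2$. Therefore $\mathbb EV_t\le k(1-s)+1$, and
$$-\mathbb E[m_tZ_t]\le\rho\sqrt k+O(1).$$
Lemma 5 now gives $\beta(\mathcal N(H,k),w^{\rm out})\le\rho/\sqrt k+O(1/k)$. The claim follows from (1). ∎

### 2.4 Larger Cliques

We now put edges inside the classes, so that reacting to $Z_t$ has a cost. Consider a graph $H$ with a node distribution $\pi$ and non-negative edge weights $w$ of arbitrary total. We say that it has *defect* $\delta>0$ if all assignments of unit vectors satisfy
$$\sum_{uv}w_{uv}\langle x_u,x_v\rangle\ge\Bigl\|\sum_v\pi(v)x_v\Bigr\|^2-\delta .$$
For example, a single node has defect $1$.

**Lemma 7.** *If $H$ has defect $\delta$, then $\mathcal N(H,k)$ has defect $\sqrt{\delta/k}+4/k$, for a suitable node distribution and weights of total at least $1$.*

*Proof.* Place the weights $w$ on a uniformly random copy of $H$ in $C_t$, and let $w^{\rm in}$ be the expectation of this weighting. Write $s=\mathbb E\|m_t\|^2$. By convexity,
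$$\sum w^{\rm in}_{uv}\langle x_u,x_v\rangle\ge s-\delta.$$
Also $\mathbb E\|Z_t\|^2\le k$, so $\mathbb E\langle m_t,Z_t\rangle\ge-\sqrt{sk}$. For $w'=w^{\rm out}+\omega w^{\rm in}$ with $\omega>0$, Lemma 5 yields
$$\sum_{uv}w'_{uv}\langle x_u,x_v\rangle\ge\Bigl\|\frac{\mathbb EX_t}{k}\Bigr\|^2+\omega s-\sqrt{\frac sk}-\omega\delta-\frac4k
\ge\Bigl\|\frac{\mathbb EX_t}{k}\Bigr\|^2-\frac1{4\omega k}-\omega\delta-\frac4k .$$
Take $\omega=1/(2\sqrt{k\delta})$. As the node distribution take the law of $v_j$ for uniform $t$ and $j$. Under it, the mean of $x$ is $\mathbb EX_t/k$. ∎

*Proof of the upper bound in Theorem 2.* We claim that for every $r\ge2$ and real $D>0$ there is a $K_r$-free $D$-degenerate graph with defect $32D^{-\gamma_r}$. If $r=2$ or $D\le2$, a single node works.

For the step from $r$ to $r+1$ with $D>2$, apply Lemmas 4 and 7 to the graph for $(r,D/2)$, with $k=\lfloor D/2\rfloor\ge D/4$. Since $\gamma_{r+1}=(1+\gamma_r)/2$, the new defect is at most
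$$\sqrt{64D^{-\gamma_r}\cdot4/D}+16/D\le32D^{-\gamma_{r+1}}.$$

Now take $D=d/2$. For $d\le4$ the upper bound is trivial. For $d>4$ the weights have total at least $1$. After normalising them we get $\beta\le32D^{-\gamma_r}\le64d^{-\gamma_r}$, and (1) completes the proof. ∎

## 3 Algorithm Design and Analysis

Rounding vectors is enough for Theorem 2, but it loses a constant factor. For Theorem 1 we use it only to control error terms. The main term comes from a sequential algorithm and a suitable random order.

### 3.1 Cuts from Vectors

Given unit vectors $z_u$, a random hyperplane produces a cut with $\mathbb E[x_ux_v]=\frac2\pi\arcsin\langle z_u,z_v\rangle$ [11]. Vectors of norm less than $1$ can be padded with private coordinates. As in [6], we use the following consequence:
$$\langle z_u,z_v\rangle=B-A\ \text{ with }A,B\ge0\quad\Longrightarrow\quad\mathbb E[x_ux_v]\le B-\tfrac2\pi A.\tag{2}$$

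The next lemma is an out-degree analogue of a recursion that Balla, Janzer, and Sudakov [4, Lemma 3.3] prove for maximum degree.

**Lemma 8.** *Let $r\ge2$, and let $G$ be $K_r$-free and oriented with out-degrees at most $k\ge1$. Then there are vectors $z_u$ of norm at most $1$ with $\langle z_u,z_v\rangle\le-k^{-\gamma_r}/8$ on every edge.*

*Proof.* For $r=2$ there are no edges. Assume the claim for $r$, put $\varepsilon=k^{-\gamma_r}/8$, and let $G$ be $K_{r+1}$-free. The neighbourhood of each node $p$ is $K_r$-free, so it has vectors $z^p_u$ as in the claim. Place these families in mutually orthogonal spaces, and take further orthonormal vectors $e_p$ orthogonal to all of them. Put
$$f^p_u=\frac{\sqrt\varepsilon\,e_p+z_u^p}{\sqrt2},\qquad z_u=\frac1{\sqrt2}\Bigl(e_u-\frac1{\sqrt k}\sum_{p:\,u\to p}f_u^p\Bigr).$$
Then $\|z_u\|\le1$. For adjacent $u,v$ with a common neighbour $p$ we have $\langle f^p_u,f^p_v\rangle\le0$. So for an edge $u\to v$,
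$$\langle z_u,z_v\rangle\le-\frac{\langle f_u^v,e_v\rangle}{2\sqrt k}=-\sqrt{\frac{\varepsilon}{8k}}=-\frac{k^{-\gamma_{r+1}}}8 .\qquad∎$$

Take $k=\lceil d/2\rceil\le d$ and apply (2). Each edge is cut with probability at least $1/2+d^{-\gamma_r}/(8\pi)$. This completes the proof of Theorem 2.

For the rest of Section 3, $G$ is triangle-free and has no isolated nodes. The weights $w$ have total $1$, we set $w_{uv}=0$ on non-edges, and we write $\beta=\beta(G,w)$.

**Lemma 9.**

(a) *If $F\subseteq E$ has an orientation with out-degrees at most $\ell\ge1$, then $w(F)\le\pi\beta\sqrt\ell$.*

(b) *For each node $v$, let $p_v\in\mathbb R^V$ be a non-negative unit vector supported on the neighbours of $v$. Let $R_u=\|\sum_vw_{uv}p_v\|$. Then $\sum_uR_u\le\pi\sqrt{2\beta}$.*

*Proof.* (a) Use the vectors $z_u=(e_u-\ell^{-1/2}\sum_{v:\,u\to v}e_v)/\sqrt2$ of [6]. Adjacent nodes have no common neighbour. So the inner product is $-1/(2\sqrt\ell)$ on $F$ and $0$ on the other edges. Apply (2).

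(b) Let $R=\sum_uR_u\le2$ and $\eta=R/\pi$. Let $q_u=\sum_vw_{uv}p_v/R_u$, with $q_u=0$ if $R_u=0$. The vectors $z_u=(p_u-\eta q_u)/\sqrt2$ have norm at most $1$. On an edge we have $\langle p_u,p_v\rangle=0$, so (2) applies with
$$A=\tfrac\eta2\bigl(\langle q_u,p_v\rangle+\langle q_v,p_u\rangle\bigr),\qquad B=\tfrac{\eta^2}2\langle q_u,q_v\rangle\le\tfrac{\eta^2}2 .$$
The weighted sum of $A$ over all edges is $\eta R/2$. Hence $\beta\ge\eta R/\pi-\eta^2/2=R^2/(2\pi^2)$. ∎

### 3.2 Sequential Algorithm

The algorithm has three parameters:

- a linear order, in which we call the nodes $1,\dots,n$;
- a number $s_u\in[0,2s_*]$ for each node;
- edge weights $a_{uv}\in[0,w_{uv}]$.

We write
$$y_u=\sum_{v<u}a_{uv}^2(1-s_v),\qquad\mu_u=\max_va_{uv},\qquad\mu=\sum_u\mu_u .$$
Let $\phi_u$ be the soft threshold that Lemma 3(a) associates with $s_u$, or zero if $s_u=0$. Since $2s_*<1$, we have $0\le\phi_u'\le L$ almost everywhere, for an absolute constant $L$.

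The gain per edge is only of order $1/\sqrt d$, so even a small correlation between the reactions of adjacent nodes could cancel it. We make this correlation exactly zero. To do so, we generate the fresh randomness by Brownian motion, and let each node listen until it has received a prescribed amount of variance. This is the idea behind Knight's theorem on orthogonal martingales [19, Chapter V]. Stopped Brownian motion has been used for rounding in [1], and a sequential process for fractionally colouring degenerate triangle-free graphs appears in [16].

Let $W$ be a standard Brownian motion. We divide time into consecutive intervals $J_1,I_1,J_2,I_2,\dots$ Each $J_u$ has length $1$, and $I_u$ has a random length $\tau_u$. Node $u$ acts as follows.

1. **Listen.** Let $\lambda_u(t)$ equal $a_{uv}/\sqrt{y_u}$ on $I_v$ for each $v<u$, where $0/0=0$. Let it equal $1$ on $J_u$, and $0$ elsewhere. Switch $\lambda_u$ off permanently as soon as $\int_0^t\lambda_u^2=1$. This happens by the end of $J_u$. Put $g_u=\int\lambda_u\,dW$.
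2. **React.** Put $m_u=-\phi_u(g_u)$.
3. **Decide.** Starting from $m_u$ at the end of $J_u$, follow the increments of $W$ until $-1$ or $1$ is reached. This takes the interval $I_u$, and the value reached is the output $x_u$.

We use the following standard consequence of Itô calculus [19, Chapters IV and V].

**Fact 10.** *Let $\lambda$ be predictable with $\int\lambda^2dt=1$ almost surely. Then $M=\int\lambda\,dW$ is a standard Gaussian variable. For every bounded Lipschitz function $f$ we have*
$$f(M)=\mathbb Ef(M)+\int D\lambda\,dW,$$
*where $D$ is predictable and takes values between the essential infimum and supremum of $f'$.*

Indeed, $\int_0^t\lambda\,dW$ is a time-changed Brownian motion that is stopped at time $1$. Itô's formula, applied to $(z,\theta)\mapsto\mathbb Ef(z+\sqrt{1-\theta}\,g)$, gives the representation with $D$ a Gaussian average of $f'$.

**Lemma 11.** *For every choice of the parameters,*
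$$\beta\ge\sum_u\Psi(s_u)\sqrt{y_u}-O\bigl(\beta^{1/4}\mu^{1/2}\bigr).$$

*Proof.* By Fact 10, each $g_u$ is a standard Gaussian variable. So $\mathbb Em_u=0$ and $\mathbb Em_u^2=s_u$. Given the past at the start of $I_u$, the exit time $\tau_u$ has mean $1-m_u^2$ and second moment $O(1)$. In particular $\mathbb E\tau_u=1-s_u$. Fact 10 also gives
$$x_u=\int\bigl(\mathbf 1_{I_u}-D_u\lambda_u\bigr)\,dW,\qquad0\le D_u\le L .$$

*The main term.* Consider an edge $uv$ with $v<u$. Since $u$ and $v$ have no common neighbour, $\lambda_u\lambda_v=0$. Also $\lambda_v=0$ on $I_u$. The Itô isometry gives
$$-\mathbb E[x_ux_v]=\mathbb E\int_{I_v}D_u\lambda_u\,dt\;\ge\;0.\tag{3}$$

Suppose that $y_u>0$. On $I_v$ we have $a_{uv}\lambda_u=\sqrt{y_u}\,\lambda_u^2$. By the isometry again,
$$\mathbb E\int D_u\lambda_u^2\,dt=\mathbb E[g_u\phi_u(g_u)]=\Psi(s_u).$$
Let $T_u=\sum_{v<u}a_{uv}^2\tau_v$. Then $\mathbb ET_u=y_u$ and $\int_{J_u}\lambda_u^2\,dt=(1-T_u/y_u)_+$. Summing (3), we obtain
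$$\begin{aligned}
-\sum_{v<u}a_{uv}\,\mathbb E[x_ux_v]&\ge\Psi(s_u)\sqrt{y_u}-L\sqrt{y_u}\;\mathbb E(1-T_u/y_u)_+\\
&\ge\Psi(s_u)\sqrt{y_u}-L\,(\operatorname{Var}T_u)^{1/4}.
\end{aligned}\tag{4}$$
The last step uses $z\le\sqrt z$ on $[0,1]$ and Jensen's inequality. The final bound is trivially true if $y_u=0$.

*The error term.* If $y_v>0$, define $p_v(z)=a_{vz}\sqrt{(1-s_z)/y_v}$ for $z<v$, and $p_v(z)=0$ otherwise. This is a non-negative unit vector supported on the neighbours of $v$. If $y_v=0$, let $p_v$ be any such vector.

For $v\ne v'$, the processes $\lambda_v$ and $\lambda_{v'}$ overlap only on intervals $I_z$ of common earlier neighbours. Since $\mathbb E\tau_z=1-s_z$, we get
$$\mathbb E\int\lambda_v\lambda_{v'}\,dt\le\langle p_v,p_{v'}\rangle .$$
This also holds for $v=v'$. The functions $\phi_v^2$ are $2L$-Lipschitz, so Fact 10 gives
$$\operatorname{Cov}(m_v^2,m_{v'}^2)\le4L^2\langle p_v,p_{v'}\rangle.$$

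Now write
$$T_u-y_u=\sum_{v<u}a_{uv}^2(\tau_v-1+m_v^2)-\sum_{v<u}a_{uv}^2(m_v^2-s_v).$$
The variables $\tau_v-1+m_v^2$ are martingale differences with variance $O(1)$. All inner products $\langle p_v,p_{v'}\rangle$ are non-negative, and they equal $1$ for $v=v'$. Therefore, with $R_u$ as in Lemma 9(b),
$$\operatorname{Var}T_u=O\Bigl(\sum_{v,v'}a_{uv}^2a_{uv'}^2\langle p_v,p_{v'}\rangle\Bigr)=O(\mu_u^2R_u^2).$$
The Cauchy–Schwarz inequality and Lemma 9(b) give
$$\sum_u\sqrt{\mu_uR_u}\le\Bigl(\mu\sum_uR_u\Bigr)^{1/2}=O(\mu^{1/2}\beta^{1/4}).$$
Finally, (3) and $a\le w$ imply $\beta\ge-\sum_{uv\in E}a_{uv}\mathbb E[x_ux_v]$. Sum (4) over $u$. ∎

### 3.3 Choosing the Order

In a $k$-degenerate graph we could use a degeneracy order and $s_u=s_*$ everywhere. In general this is not enough. For example, in a $d$-regular graph the last node has $d$ earlier neighbours, whereas we would like every node to have $d/2$.

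We first find a random order that has the desired effect on average. We then compensate for the fluctuations by varying $s_u$.

Consider non-negative masses $c_{uv}$ on unordered pairs of nodes, where loops $c_{uu}$ are allowed. For $S\subseteq V$, let $c(S)$ be the total mass of the pairs and loops inside $S$. For a vector $B$, let $B(S)=\sum_{u\in S}B_u$.

**Lemma 12.** *Suppose that $B(S)\ge c(S)$ for all $S\subseteq V$, with equality for $S=V$. Then there are independent real random variables $t_u$, with finite and pairwise disjoint supports, such that*
$$Y_u=c_{uu}+\sum_{v\ne u}c_{uv}\Pr[t_v<t_u\mid t_u]$$
*satisfies $\mathbb EY_u=B_u$ and $Y_u\le2B_u$ for every $u$.*

*Proof.* We use induction on $|V|$; the case $|V|=1$ is trivial. Call a non-empty proper subset $S$ *tight* if $B(S)=c(S)$.

First assume that there is a tight set $S$. Apply the induction hypothesis to $S$. Apply it also to $V\setminus S$, after adding $\sum_{v\in S}c_{uv}$ to the loop at each $u\notin S$. Its assumptions hold there, because every $T\subseteq V\setminus S$ satisfies
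$$B(T)=B(T\cup S)-c(S)\ge c(T\cup S)-c(S),$$
with equality for $T=V\setminus S$. Shift the times so that all of $S$ comes first.

Second, assume that no set is tight. Let $M_u=c(V)-c(V\setminus\{u\})$ be the total mass at $u$. Since $\sum_uM_u\le2B(V)$, some node $u$ has $M_u\le2B_u$. Since $V\setminus\{u\}$ is not tight, $B_u<M_u$.

For $p\in[0,1]$, multiply all masses at $u$ by $1-p$, and replace $B_u$ by $B_u-pM_u$. The equality for $V$ is preserved. At $p=0$ the inequalities for non-empty proper subsets are strict, and at $p=1$ the one for $\{u\}$ fails. So there is a first $p\in(0,1)$ at which a tight set appears. For this $p$ the first case supplies times $t'_v$ and variables $Y'_v$.

With probability $p$ let $t_u$ be a new time later than all others, and otherwise let $t_u=t'_u$. Keep the other times. Then $Y_v=Y'_v$ for $v\ne u$. With probability $p$ we have $Y_u=M_u\le2B_u$, and otherwise
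$$Y_u=\frac{Y'_u}{1-p}\le\frac{2(B_u-pM_u)}{1-p}\le2B_u .$$
Finally, $\mathbb EY_u=pM_u+(B_u-pM_u)=B_u$. ∎

**Lemma 13.** *Suppose that $G$ has an orientation with out-degrees at most $k$. For any weights $a$, there are an order and numbers $s_u\in[0,2s_*]$ such that*
$$\sum_u\Psi(s_u)\sqrt{y_u}\ge\frac\rho{\sqrt k}\sum_{uv\in E}a_{uv}-\mu .$$

*Proof.* Let $c_{uv}=a_{uv}^2$, with no loops. Split the mass of each edge between its endpoints, and let $B_u$ be the total that $u$ receives. Choose the split that maximises $\sum_u\sqrt{B_u}$; this is the balanced load vector of [9]. Compare it with the split that gives each edge to its tail. By the Cauchy–Schwarz inequality,
$$\sum_u\sqrt{B_u}\ge\frac1{\sqrt k}\sum_{uv\in E}a_{uv}.\tag{5}$$

If $c_{uv}>0$ and $B_u<B_v$, then all of $c_{uv}$ goes to $u$, by strict concavity of the square root. In particular, a node with $B_u=0$ meets no edge of positive mass. We give such nodes $s_u=0$ and ignore them below.

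*The order.* The vector $B$ satisfies the assumptions of Lemma 12. Order the nodes by the resulting times $t_u$. For every set $S$,
$$B(S)=\sum_{v\in S}\mathbb EY_v=c(S)+\sum_{v\in S,\;u\notin S}c_{uv}\Pr[t_u<t_v].$$
Every set of the form $S=\{v:B_v>\theta\}$ has $B(S)=c(S)$. Hence
$$c_{uv}>0\text{ and }B_u<B_v\quad\Longrightarrow\quad t_v<t_u\text{ almost surely}.\tag{6}$$

Let $U_u=Y_u/B_u$. This is a non-decreasing function of $t_u$, with values in $[0,2]$ and mean $1$. We set $s_u=s_*U_u$. Thus a node reacts less when it comes early, and leaves more fresh randomness to its neighbours.

*The gain at one node.* Let $\bar y_u=\mathbb E[y_u\mid t_u]$. Given $t_u$, the variable $y_u$ is a sum of independent terms in $[0,\mu_u^2]$. Its conditional variance is thus at most $\mu_u^2\bar y_u$. Since $|\sqrt y-\sqrt{\bar y}|\le|y-\bar y|/\sqrt{\bar y}$ for $\bar y>0$, we get
$$\mathbb E[\sqrt{y_u}\mid t_u]\ge\sqrt{\bar y_u}-\mu_u.\tag{7}$$

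We have $\bar y_u=\sigma^2Y_u+s_*\Delta_u$, where
$$\Delta_u=\sum_vc_{uv}\,\mathbb E\bigl[\mathbf 1_{t_v<t_u}(1-U_v)\bigm|t_u\bigr].$$
Both factors inside the expectation are non-increasing in $t_v$, and the second has mean zero. So $\Delta_u\ge0$. Also $\bar y_u\le Y_u$. For $Y_u>0$ it follows that
$$\sqrt{\bar y_u}-\sigma\sqrt{Y_u}=\frac{s_*\Delta_u}{\sqrt{\bar y_u}+\sigma\sqrt{Y_u}}\ge\frac{(1-\sigma)\Delta_u}{\sqrt{Y_u}} .$$
Lemma 3(a) gives $\Psi(s_*U)^2\ge b^2\min\{U,1\}\ge b^2U/2$ for $U\in[0,2]$. Lemma 3(b) gives $\sigma\le0.743$, and hence $(1-\sigma)/\sqrt2\ge0.24\,\sigma$. Therefore
$$\Psi(s_u)\sqrt{\bar y_u}\ge\rho\Bigl(\sqrt{B_u}\,\frac{\sqrt{U_u}\,\Psi(s_*U_u)}b+0.24\,\frac{\Delta_u}{\sqrt{B_u}}\Bigr).\tag{8}$$
If $Y_u=0$, both sides vanish.

*Summing the gains.* We claim that
$$\sum_u\frac{\mathbb E\Delta_u}{\sqrt{B_u}}=\sum_v\sqrt{B_v}\;\mathbb E(U_v-1)^2.\tag{9}$$
The left side is the sum of $c_{uv}\,\mathbb E[\mathbf 1_{t_v<t_u}(1-U_v)]/\sqrt{B_u}$ over ordered pairs. If $c_{uv}>0$ and $B_u\ne B_v$, the indicator is constant by (6), and the term is zero. So we may replace $\sqrt{B_u}$ by $\sqrt{B_v}$ in every term. Since $\mathbb EU_v=1$,
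$$\sum_uc_{uv}\,\mathbb E[\mathbf 1_{t_v<t_u}(1-U_v)]=\sum_uc_{uv}\,\mathbb E[\mathbf 1_{t_u<t_v}(U_v-1)]=\mathbb E[Y_v(U_v-1)]=B_v\,\mathbb E(U_v-1)^2 .$$
This proves (9).

Combining (7), (8), (9), and Lemma 3(c), we get
$$\mathbb E\sum_u\Psi(s_u)\sqrt{y_u}\ge\rho\sum_u\sqrt{B_u}-\mu.$$
By (5), some outcome of the times satisfies the claim. ∎

### 3.4 Completing the Proof

It remains to choose the weights $a$ so that $\mu$ is small.

*Proof of the lower bound in Theorem 1.* Let $G$ have maximum average degree at most $d$. By (1), we must show that $\beta\ge2\kappa/\sqrt d-O(d^{-7/12})$. As $2\kappa<1$, we may assume that $\beta\le d^{-1/2}$.

Let $\ell=\lceil d^{5/6}\rceil$. Each node marks its $\ell$ heaviest incident edges, or all of them if it has fewer. Let $F$ be the set of marked edges, and orient each away from a node that marked it. Lemma 9(a) gives $w(F)=O(d^{-1/12})$.

Let $a=0$ on $F$ and $a=w$ elsewhere. The edges marked by $u$ have total weight at least $\ell\mu_u$. Hence $\mu\le2w(F)/\ell=O(d^{-11/12})$. Lemmas 11 and 13 with $k=\lceil d/2\rceil$ now give
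$$\beta\ge\frac{\rho\,(1-w(F))}{\sqrt{\lceil d/2\rceil}}-\mu-O(\beta^{1/4}\mu^{1/2})\ge\frac{2\kappa}{\sqrt d}-O(d^{-7/12}).\qquad∎$$

## 4 Conclusions

We have determined the asymptotically optimal weighted cut guarantee for triangle-free graphs of bounded maximum average degree, and its order of magnitude for every forbidden clique. The proofs have two further consequences.

1. **Vector colouring.** The vector chromatic number is the least $\chi$ such that some assignment of unit vectors has inner product at most $-1/(\chi-1)$ on every edge. Section 2.4 and Lemma 8 both apply to vectors. Hence, for $r\ge3$ and $k\ge1$, the largest vector chromatic number of a $k$-degenerate $K_r$-free graph lies between $1+k^{\gamma_r}/32$ and $1+8k^{\gamma_r}$.

2. **Distributed algorithms.** Allow unbounded messages and local computation. In $O(\varepsilon^{-1}\log n)$ rounds, an $n$-node graph can be split into clusters of diameter $O(\varepsilon^{-1}\log n)$ so that each edge lies inside a cluster with probability at least $1-\varepsilon$ [18]. Each cluster can then draw its own optimal random cut and multiply it by a random sign. In a $K_r$-free graph of maximum average degree at most $d$, this cuts each edge with probability at least $1/2+(1-\varepsilon)(\alpha_r(d)-1/2)$. Unlike the algorithm of [14], it does not run in constant time.

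The lower bound in Theorem 1 applies to $d$-regular graphs, but our extremal graphs are far from regular. The optimal constant for regular graphs is not settled here, and neither are the leading constants for $r\ge4$.

## A Proof of Lemma 3

Let $\varphi$ be the Gaussian density. For $h>0$ put
$$P=\Pr[|g|\le h],\qquad Q=\mathbb E[g^2\mathbf 1_{|g|\le h}]=P-2h\varphi(h).$$

**Part (a).** The second moment of $\psi_h(g)$ is $s(h)=Q/h^2+1-P$. We have $s'(h)=-2Q/h^3$, and $s(h)$ decreases from $1$ to $0$. The value $m=\psi_h(z)$ maximises $zm-hm^2/2$ over $[-1,1]$. Hence $\psi_h$ attains the supremum in the definition of $\Psi(s(h))$. Gaussian integration by parts gives $\Psi(s(h))=P/h$.

The limits as $h\to\infty$ and $h\to0$ are $\Psi(0)=0$ and $\Psi(1)=\sqrt{2/\pi}$, so $\Psi$ is continuous on $[0,1]$. Differentiating with respect to $s$ gives
$$(\Psi^2)'=P>0,\qquad(\Psi^2)''=-\frac{h^3\varphi(h)}{Q}\in\Bigl[-\frac32,\,0\Bigr).\tag{10}$$
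The lower bound uses $Q\ge2h^3\varphi(h)/3$.

**Part (b).** By (10), the function $(1-s)\Psi(s)^2$ is strictly concave. Its derivative at $s(h)$ is
$$\frac{P}{h^2}\bigl(2h\varphi(h)-(2-h^2)P\bigr).$$
We have the following values, rounded to four decimals.

| $h$ | $P$ | $2h\varphi(h)$ | $(2-h^2)P$ | $s(h)$ |
|---|---|---|---|---|
| 1.17 | 0.7580 | 0.4708 | 0.4784 | 0.4518 |
| 1.18 | 0.7620 | 0.4693 | 0.4630 | 0.4482 |

The derivative changes sign between the two rows. So $s_*\in(0.448,0.452)$ and $b\ge\Psi(s(1.18))>0.645$. Numerically, the root is $h=1.1754\ldots$, and there $\rho=P^{3/2}/h^2=0.4797\ldots$

**Part (c).** Put $\nu=1/(2\sigma^2)\in[0.9,0.92]$. It suffices to prove that, for $z\in[-1,1]$,
$$\sqrt{1+z}\;\Psi\bigl(s_*(1+z)\bigr)/b\;\ge\;1+\nu z-0.24z^2.\tag{11}$$
The claim then follows by taking $z=U-1$ and averaging.

First let $z\le-1/2$. By the concavity of $\Psi^2$, the left side of (11) is at least $1+z$. This is enough, since $(1-\nu)|z|\le0.1|z|\le0.24z^2$.

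Now let $z\ge-1/2$. The optimality of $s_*$ gives $(\Psi^2)'(s_*)=b^2/\sigma^2$. Also $s_*/\sigma^2=2\nu-1$ and $3s_*^2/(4b^2)\le0.37$. By (10) and Taylor's theorem, the square of the left side of (11) is at least
$$(1+z)\bigl(1+(2\nu-1)z-0.37z^2\bigr).$$
Subtracting the square of the right side leaves
$$z^2\bigl[\,0.11-(1-\nu)^2+(0.48\nu-0.37)z-0.0576z^2\,\bigr].$$
The expression in brackets is concave in $z$. Its constant term is at least $0.1$, and its linear coefficient lies in $[0.06,0.08]$. It is therefore positive at $z=-1/2$ and at $z=1$, and hence between them. This proves (11). ∎
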